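# Sublinear Approximation of Fare Zone Assignment on Trees of Bounded Congestion

Claude

*Autonomous unpublished manuscript*

**Abstract.** At Oberwolfach in 2024, Peis, with Pabst, Kauther and Fiorini, asked how well the following problem can be approximated. Given paths with budgets in a tree, at most $k$ of them through any edge, choose a set of edges of maximum weight such that no path contains more chosen edges than its budget. The ratios known so far are linear in $k$. For nonnegative weights and arbitrary budgets we give a randomized algorithm with ratio $O(k\log\log k/\log^2k)$ in expectation, running in polynomial time for every fixed $k$. By a known hardness theorem, this is optimal up to a factor $O(\log\log k)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. A second randomized algorithm has ratio $O(k/\log k)$ and remains polynomial when $k$ is part of the input. Both results hold even if $k$ counts only the paths of budget 1, and they answer a question of Fiorini, Luqué, Pabst and Peis. The restriction to trees matters: on series-parallel host graphs no polynomial-time algorithm has ratio $o(k)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

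## 1 Introduction

### 1.1 The problem

A system of connected fare zones on a tree $T=(V,E)$ is described by the set $F\subseteq E$ of its borders. Demand is given by commodities $(P_i,w_i,u_i)$, $i=1,\dots,m$. Commodity $i$ travels along the path $P_i\subseteq E$, pays $w_i$ at each border, and may cross at most $u_i$ borders. With $w_e=\sum_{i:e\in P_i}w_i$, maximizing the revenue is the problem

$$\max\Big\{\sum_{e\in F}w_e\;:\;F\subseteq E,\ \ |F\cap P_i|\le u_i\ \ (i=1,\dots,m)\Big\}.\tag{1}$$

The *congestion* is the largest number of commodities through one edge. The question in [RSW25, p. 2992] concerns the approximability of $\mathrm{FZ}_k$, the restriction of (1) to congestion at most $k$.

Ferudun [Fer26, Theorem 1.1] obtained the ratios $2k+o(k)$ in expectation and $ek+o(k)$ deterministically. He also transferred lower bounds from independent set: $\Omega(k/\log^4k)$ unless $\mathrm P=\mathrm{NP}$, and $\Omega(k/\log^2k)$ under the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The polylogarithmic gap was left open.

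Fiorini, Luqué, Pabst and Peis [FLPP26] lowered the ratio to $1+k/2$, and to $\lceil(k+1)/3\rceil$ for fixed $k$. They also introduced the *unit congestion*, which counts only the commodities of budget 1, and proved the ratio $2+k/2$ for unit congestion $k$. They left open whether the sublinear algorithms for independent set can be adapted to (1). Finally, the constraints of $\mathrm{FZ}_k$ form a $k$-matchoid, so a theorem of Hajiaghayi and Mittal [HM26, Theorem 1.2] gives the ratio $k/4+O(k/\log k)$ for fixed $k$.

### 1.2 Results

We show that on trees the best ratio is sublinear, and we determine the power of the logarithm. Below, $\mathrm{poly}$ is a polynomial in the input length that does not depend on $k$.

**Theorem 1.1.** *Let $k\ge3$, and consider instances of (1) with nonnegative weights and arbitrary nonnegative integer budgets. All algorithms are randomized, and their ratios hold in expectation.*

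- *(a) On trees with unit congestion at most $k$, the ratio $O(k\log\log k/\log^2k)$ can be achieved in time $k^{O(k)}\mathrm{poly}$ (Section 5).*
- *(b) On the same instances, the ratio $O(k/\log k)$ can be achieved in time $\mathrm{poly}$ (Section 5).*
- *(c) If moreover the tree has maximum degree at most $\Delta$, the ratio $48\sqrt{\Delta k}$ can be achieved in time $\mathrm{poly}$, relative to the natural linear relaxation. For $3\le\Delta\le k$, the integrality gap of that relaxation on these instances is $\Theta(\sqrt{\Delta k})$ (Proposition 6.1).*
- *(d) There is $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for all sufficiently large $k$ the problem $\mathrm{FZ}_k$ has no polynomial-time $ck/\log^2k$-approximation on stars and no polynomial-time $ck$-approximation on series-parallel host graphs (Theorem 7.1).*

The unit congestion is at most the congestion, so (a) and (b) apply to $\mathrm{FZ}_k$ on trees. The gap between the upper and lower bounds falls from order $\log^2k$ to order $\log\log k$ (Corollary 7.2).

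| source | ratio | $k$ bounds the | polynomial time for |
|---|---|---|---|
| [Fer26] | $2k+o(k)$ | congestion | all $k$ |
| [FLPP26] | $2+k/2$ | unit congestion | all $k$ |
| [FLPP26] | $\lceil(k+1)/3\rceil$ | congestion | fixed $k$ |
| [HM26] | $k/4+O(k/\log k)$ | congestion | fixed $k$ |
| Theorem 1.1(b) | $O(k/\log k)$ | unit congestion | all $k$ |
| Theorem 1.1(a) | $O(k\log\log k/\log^2k)$ | unit congestion | fixed $k$ |

*Table 1: Ratios for (1) on trees with arbitrary budgets.*

On a star, an edge conflicts with at most $k$ others. On a general tree the number of conflicts is unbounded, and budgets above 1 impose constraints that are not pairwise. We assign to each edge that lies on many paths of budget 1 a vertex above it, its *anchor*. The *core graph* records only the conflicts along paths that turn at the common anchor of two edges.

Every other constraint is enforced by letting each edge exclude a set of fractional mass $O(\sqrt k)$. This is achieved by sampling at a rate of order $1/\sqrt k$. Sampling reduces the degrees of the core graph by the same factor, and it leaves a degree bound that is a power of $k$. The logarithmic gains available for independent set therefore survive.

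### 1.3 What is new, what is borrowed, and what stays open

The main contribution is the reduction from trees to graphs of bounded degree in Section 3, together with the relaxation in Section 5 that is built on it. The closest work is [FLPP26]. The count that handles budgets at least 2 in Lemma 3.4(b) is adapted from their Observation 1. Sampling followed by deletions is a standard method for packing programs; see [BKNS12].

The tools for graphs have earlier sources. Gaussian rounding goes back to Karger, Motwani and Sudan [KMS98]. It gave the ratio $O(d\log\log d/\log d)$ for independent set in graphs of maximum degree $d$ [AK98, Hal00, Hal02]. Bansal [Ban15] and Bansal, Gupta and Guruganesh [BGG15] combined a semidefinite relaxation with local distributions on independent sets. The latter paper uses Johansson's colouring algorithm to reach $d/\log^2d$ up to a power of $\log\log d$, for fixed $d$. We follow that plan on the core graph.

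The sequential process in Lemma 4.1(b) is that of Dhawan [Dha26, Section 3], which builds on ideas of Johansson and of Martinsson and Steiner (see [Mar25]). We start it from correlated Gaussian weights instead of constant ones, so that the two gains multiply, and we give the full analysis.

The lower bound for stars is not new: it combines a theorem of Bhangale and Khot [BK22] with the reduction in [Fer26]. The bound for series-parallel graphs is a short reduction from the known hardness of set packing [LST25, HM26].

We do not remove the factor $\log\log k$, and we do not derandomize the algorithms. The constants in (a) and (b) are large, so the linear ratios remain better for small $k$.

## 2 The model

Paths are identified with their edge sets. A set $F$ is *feasible* if it satisfies the constraints of (1), and $\mathrm{OPT}$ is the optimal value. Our algorithms allow arbitrary rational edge weights $w_e\ge0$. For a vector $x$ and a set $A$ we write $x(A)=\sum_{e\in A}x_e$. The *natural relaxation* maximizes $w^\top x$ subject to

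$$x\in[0,1]^E,\qquad x(P_i)\le u_i\quad(i=1,\dots,m).\tag{2}$$

A *unit path* is the path of a commodity with budget 1. Unit paths are counted with multiplicity. In Sections 3, 5 and 6 the host is a tree in which every edge lies on at most $k$ unit paths.

Root the tree at any vertex; "above" means closer to the root along a path from the root. The *apex* $a(P)$ of a path $P$ is its highest vertex. It divides $P$ into two *sides*, one of which may be empty. Each side is *vertical*, that is, it runs from a vertex to one of its descendants.

A randomized algorithm has *ratio* $\rho$ if its output $F$ is always feasible and $\mathbb E\,w(F)\ge\mathrm{OPT}/\rho$. As is customary, we describe Gaussian rounding with exact real numbers. Polynomially many bits suffice to approximate the required probabilities, and feasibility never depends on the precision. Logarithms are natural unless a base is shown.

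## 3 Anchors and the core graph

Fix an integer $h\ge1$. Call an edge *heavy* if it lies on at least $h$ unit paths, and *light* otherwise. The apexes of the paths through an edge all lie between that edge and the root, so they are linearly ordered.

**Definition 3.1.** For a heavy edge $e$, let $\mathcal T(e)$ consist of $h$ unit paths through $e$ with the highest apexes, with ties broken arbitrarily. The *anchor* $t(e)$ is the lowest of these $h$ apexes. The *stem* $Q_e$ is the vertical path that starts at $t(e)$ and has $e$ as its last edge. For a light edge $e$, let $\mathcal T(e)$ consist of all unit paths through $e$, and put $Q_e=\emptyset$.

Two properties follow directly from the definition.

- **(A1)** If $e$ is heavy, all $h$ paths in $\mathcal T(e)$ contain $Q_e$.
- **(A2)** If a unit path $P$ contains $e$ and $P\notin\mathcal T(e)$, then $e$ is heavy and $t(e)$ is equal to or above $a(P)$.

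**Definition 3.2.** The *core graph* $G$ has vertex set $E$. Two heavy edges $e,f$ are adjacent in $G$ if they lie on different sides of a unit path $P$ with $a(P)=t(e)=t(f)$. Light edges are isolated. We write $N(e)$ for the neighbourhood of $e$ in $G$. For $x\in\mathbb R_{\ge0}^E$ we put

$$y_e=x(Q_e)\qquad(e\in E).\tag{3}$$

The degrees of $G$ need not be bounded in terms of $k$. Parts (b) and (c) of the next lemma take the place of such a bound.

**Lemma 3.3.**

- *(a) If $x$ is the incidence vector of a feasible set, then $y$ is the incidence vector of an independent set of $G$.*
- *(b) For all $x\ge0$, $e\in E$ and $p\ge0$, we have $x(\{f\in N(e):y_f\le p\})\le kp$.*
- *(c) For every $e$, the graph $G[N(e)]$ has at most $(k+1)^k$ maximal independent sets. They can be listed in time $(k+1)^k\,\mathrm{poly}$.*

*Proof.* (a) Each nonempty stem lies in a unit path by (A1), so $y_e\in\{0,1\}$. If $e$ and $f$ are adjacent through $P$, then $Q_e$ and $Q_f$ lie on different sides of $P$. Hence $y_e+y_f\le x(P)\le1$.

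For (b) and (c) we may assume that $e$ is heavy, with anchor $a$. For each unit path $P$ through $e$ with apex $a$, let $D_P$ be the set of heavy edges with anchor $a$ on the side of $P$ that does not contain $e$. Then $N(e)$ is the union of these at most $k$ sets.

(b) Suppose some member of $D_P$ has $y$-value at most $p$, and let $f$ be the lowest such member. All other such members lie in $Q_f$. The total mass of these members, including $f$, is thus at most $x(Q_f)=y_f\le p$. Now sum over $P$.

(c) For $f\in D_P$, let $\mathcal P(f)$ be the family of unit paths with apex $a$ that contain $f$. If $f'\in D_P$ is below $f$, every path in $\mathcal P(f')$ also contains $f$, on the same side as $f'$. Therefore $\mathcal P(f')\subseteq\mathcal P(f)$ and $N(f')\subseteq N(f)$, and the neighbourhoods are equal if the families are. Each family has between $1$ and $k$ members. So $D_P$ splits into at most $k$ consecutive blocks, with neighbourhoods that are constant on each block and decrease downwards.

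Let $J$ be a maximal independent set of $G[N(e)]$. A member $f$ of $N(e)$ belongs to $J$ exactly when $N(f)\cap J=\emptyset$. Thus $J\cap D_P$ consists of the lowest $j$ blocks for some $0\le j\le k$. This leaves at most $(k+1)^k$ candidates for $J$, and each can be tested in polynomial time. ∎

We turn to the constraints that $G$ does not record. For the rest of this section, $x$ satisfies (2). For an edge $g$ let

$$Z(g)=\{f\in E:g\in Q_f\}.$$

The *guard set* $B(e)$ consists of the edges $f\ne e$ that satisfy at least one of the following conditions.

- **(B1)** The edge $f$ is above $e$, and the vertical path from $f$ to $e$, both included, has $x$-mass at most $2$.
- **(B2)** The edge $f$ lies on a path in $\mathcal T(e)$.
- **(B3)** The edge $e$ is heavy and $f\in Z(g)$, where $g$ is either the top edge of $Q_e$ or the edge from $t(e)$ to its parent, if there is one.

**Lemma 3.4.**

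- *(a) For all $g,e\in E$, we have $x(Z(g))\le k/h$ and $x(B(e))\le2+h+2k/h$.*
- *(b) Let $F$ be an independent set of $G$ such that $x_e>0$ and $F\cap B(e)=\emptyset$ for all $e\in F$. Then $F$ is feasible.*

*Proof.* (a) By (A1), every $f\in Z(g)$ lies on at least $h$ of the unit paths through $g$. Consequently

$$h\,x(Z(g))\le\sum_{\text{unit paths }P\ni g}x(P)\le k.$$

The edges in (B1) lie on a single vertical path of mass at most $2$. Those in (B2) have mass at most $h$, and those in (B3) have mass at most $2k/h$.

(b) Suppose a vertical path $R$ contains exactly $j\ge2$ edges of $F$, say $e_1,\dots,e_j$ from top to bottom. Since $e_i\notin B(e_{i+1})$, the segment from $e_i$ to $e_{i+1}$ has mass greater than $2$. These $j-1$ segments overlap only in $e_2,\dots,e_{j-1}$, each of mass at most $1$. Hence

$$x(R)>2(j-1)-(j-2)=j.\tag{4}$$

Consider a commodity with path $P$ and budget $u$, whose sides contain $j\ge j'$ edges of $F$. Assume first that $j\ge2$. The second side has mass at least $j'-1$: this is trivial for $j'\le1$, and follows from (4) otherwise. So $u\ge x(P)>j+j'-1$, and integrality gives $j+j'\le u$.

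If $j\le1$, the budget can be exceeded only when $u\le1$. For $u=0$ the vector $x$ vanishes on $P$, so $F\cap P=\emptyset$. It remains to exclude a unit path $P$ with edges $e,f\in F$ on different sides.

In that situation $P$ belongs to neither $\mathcal T(e)$ nor $\mathcal T(f)$, by (B2). By (A2), both edges are heavy, and both anchors lie on the path from the root to $a(P)$. By symmetry we may assume that $t(f)$ is equal to or above $t(e)$. There are three cases.

1. If $t(f)$ is strictly above $t(e)$, then $Q_f$ contains the edge from $t(e)$ to its parent. So $f\in B(e)$ by (B3).
2. If $t(f)=t(e)\ne a(P)$, then $Q_e$ and $Q_f$ have the same top edge. Again $f\in B(e)$ by (B3).
3. If $t(f)=t(e)=a(P)$, then $e$ and $f$ are adjacent in $G$.

Each case contradicts the assumptions on $F$. ∎

**Theorem 3.5 (reduction to bounded degree).** *Let $x$ satisfy (2), and let $\sigma\ge2+h+2k/h$. Let $C\subseteq E$ and $M>0$ satisfy $x(N(e)\cap C)\le M$ for all $e\in C$. In polynomial time one can sample a set $S\subseteq C$ such that*

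- *(i) $\Pr[e\in S]\ge x_e/(8\sigma)$ for every $e\in C$;*
- *(ii) $G[S]$ has maximum degree at most $M/\sigma$;*
- *(iii) every independent set of $G[S]$ is feasible.*

*In particular, $S$ itself is feasible if $\sigma>M$.*

*Proof.* Put each $e\in C$ into a set $S_0$ independently with probability $x_e/(4\sigma)$. Let $S$ consist of those $e\in S_0$ for which

$$S_0\cap B(e)=\emptyset\qquad\text{and}\qquad|S_0\cap N(e)|\le M/\sigma.$$

Then (ii) is clear, and (iii) follows from Lemma 3.4(b).

The first condition fails with probability at most $x(B(e))/(4\sigma)\le1/4$. The expectation of $|S_0\cap N(e)|$ is at most $M/(4\sigma)$, so the second condition fails with probability at most $1/4$ by Markov's inequality. Both conditions depend only on edges other than $e$. Thus $\Pr[e\in S\mid e\in S_0]\ge1/2$ whenever $x_e>0$, which proves (i). ∎

## 4 Independent sets in graphs of bounded degree

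This section concerns graphs only.

**Lemma 4.1.** *Let $d>1$ and $0<p\le1/2$ be real numbers, and let $H$ be a graph of maximum degree at most $d$. Suppose we are given a positive semidefinite matrix $K$, indexed by $V(H)$, with $K_{vv}=1$ for every vertex $v$ and $K_{uv}\le-p$ for every edge $uv$.*

*(a) In polynomial time one can sample an independent set $I$ with*

$$\Pr[v\in I]\ge\frac{d^{p/4}}{8d}\qquad(v\in V(H)).$$

*(b) Suppose that for every $v$ we are also given an explicit distribution on independent subsets of $N_H(v)$ that contains each neighbour of $v$ with probability at least $p$. In time polynomial in these data, one can sample an independent set $I$ with*

$$\Pr[v\in I]\ge\frac{d^{p/4}\log d}{64\,d\log(2/p)}\qquad(v\in V(H)).$$

*Proof.* Put $\tau=\frac14\log d$ and $\gamma=d^{p/4}$, so that $\gamma\le d^{1/8}$. Let $(X_v)$ be a centred Gaussian vector with covariance matrix $K$. For a number $\alpha>0$ chosen below, define

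$$q_0(v)=\alpha\exp\big(\sqrt\tau X_v-\tau/2\big),\qquad\theta=4\alpha d^{1/4}.$$

The Gaussian moment generating function gives $\mathbb E\,q_0(v)=\alpha$ and $\mathbb E[q_0(u)q_0(v)]=\alpha^2\exp(\tau K_{uv})$ for all $u,v$. In particular,

$$\mathbb E[q_0(u)q_0(v)]\le\alpha^2/\gamma\qquad(uv\in E(H)),\tag{5}$$

$$\mathbb E\big[q_0(v)\mathbf 1\{q_0(v)>\theta\}\big]\le\mathbb E[q_0(v)^2]/\theta=\alpha/4.\tag{6}$$

(a) Take $\alpha=\gamma/(4d)$. Then $\theta=\gamma d^{-3/4}\le1$. Given $X$, activate each vertex $v$ independently with probability $\min(1,q_0(v))$. Let $I$ be the set of active vertices with no active neighbour. By (6), a vertex is active with probability at least $3\alpha/4$. By (5) and a union bound,

$$\Pr[v\in I]\ge\frac{3\alpha}4-\frac{d\alpha^2}{\gamma}=\frac\alpha2=\frac{\gamma}{8d}.$$

(b) By deleting vertices independently from the sampled subsets, we may assume that each given distribution contains every neighbour with probability exactly $p$. Put $L=\log(2/p)>1$, and take

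$$\alpha=\frac{\gamma\log d}{16\,dL}.$$

*The process.* Order the vertices as $v_1,\dots,v_n$, and start with the weights $q_0$ and with $I=\emptyset$. Write $q_i$ for the weights after step $i$. In step $i$, activate $v_i$ with probability $\min(1,q_{i-1}(v_i))$. If $v_i$ is not activated, nothing changes. Otherwise toss a fair coin.

- On heads, add $v_i$ to $I$ and set the weights of its later neighbours to $0$.
- On tails, draw $J\subseteq N_H(v_i)$ from the distribution of $v_i$. Multiply the weights of the later neighbours in $J$ by $2/p$, and set the weights of the other later neighbours to $0$.

A vertex of weight $0$ is never activated, so $I$ is independent.

*Expected weights.* Condition on $X$, on the first $i-1$ steps, and on whether $v_i$ is activated. Step $i$ multiplies the weight of each later vertex by a factor of conditional mean $1$. Indeed, for a neighbour of an activated $v_i$ the mean is $\frac12\cdot p\cdot\frac2p$, and in all other cases the factor is $1$.

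For two adjacent later vertices, the product of the two factors has conditional mean at most $1$. If both are neighbours of an activated $v_i$, the product is $0$, because $J$ is independent. Otherwise one of the factors equals $1$. Together with (5), this gives

$$\mathbb E[q_{i-1}(v_i)\,q_{i-1}(v_j)]\le\alpha^2/\gamma\qquad(i<j,\ v_iv_j\in E(H)).\tag{7}$$

*The probability of selection.* Fix $v=v_j$ and put $q=q_{j-1}(v)$. Then $\mathbb E[q\mid X]=q_0(v)$, so $\mathbb E\,q=\alpha$. Let $A_i$ be the indicator that $v_i$ is activated, and let $A$ be the sum of the $A_i$ over the earlier neighbours $v_i$ of $v$. For such a neighbour, the mean-one property and (7) give

$$\mathbb E[A_i\,q]=\mathbb E[A_i\,q_{i-1}(v)]\le\mathbb E[q_{i-1}(v_i)\,q_{i-1}(v)]\le\alpha^2/\gamma.$$

Hence $\mathbb E[Aq]\le d\alpha^2/\gamma=\alpha\log d/(16L)$, and therefore

$$\mathbb E\Big[q\,\mathbf 1\Big\{A>\frac{\log d}{4L}\Big\}\Big]\le\frac\alpha4.$$

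By (6) we also have $\mathbb E[q\,\mathbf 1\{q_0(v)>\theta\}]\le\alpha/4$. Outside these two exceptional events,

$$q\le q_0(v)(2/p)^A\le\theta d^{1/4}=\frac{\gamma\log d}{4L\sqrt d}\le\frac{\log d}{4d^{3/8}}\le1.$$

It follows that $\mathbb E\min(1,q)\ge\alpha/2$. Thus $\Pr[v\in I]=\frac12\mathbb E\min(1,q)\ge\alpha/4$, as claimed. ∎

## 5 Upper bounds: a semidefinite relaxation on stems

The natural relaxation has an integrality gap linear in $k$ already on stars [Fer26, Remark 4.6], so it must be strengthened. We impose the additional constraints on the stem masses $y_e$.

First contract all edges that lie on paths of budget $0$, and discard the paths that become empty. This preserves the feasible sets and does not increase the unit congestion. We may thus assume that every budget is at least $1$, and consequently that $\mathrm{OPT}\ge\max_ew_e$.

Fix a constant $k_0\ge9$ such that $k^{1/4}\ge4\log^2k$ for all $k\ge k_0$. Replacing $k$ by $\max(k,k_0)$ affects only the constants in Theorem 1.1, so we assume $k\ge k_0$. Construct the stems and the core graph with $h=\lceil\sqrt k\rceil$. Then

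$$2+h+2k/h\le3+3\sqrt k\le4\sqrt k.\tag{8}$$

Consider the following conditions on $x$, where $y$ is defined by (3).

- **(R1)** The vector $x$ satisfies (2).
- **(R2)** There is a symmetric matrix $Y$, indexed by the heavy edges, with $Y_{ee}=y_e$, with $Y_{ef}=0$ whenever $e,f$ are adjacent in $G$, and with $Y-yy^\top\succeq0$. Here $y$ is restricted to the heavy edges.
- **(R3)** For every heavy $e$ there is a distribution $\mu_e$ on the maximal independent sets of $G[N(e)]$ with $\Pr_{J\sim\mu_e}[f\in J]\ge y_f$ for all $f\in N(e)$.

**Lemma 5.1.** *A solution of (R1) and (R2) with $w^\top x\ge\mathrm{OPT}/2$ can be computed in time $\mathrm{poly}$. Such a solution of (R1)–(R3) can be computed in time $k^{O(k)}\mathrm{poly}$.*

*Proof.* Let $x$ be the incidence vector of a feasible set. By Lemma 3.3(a), $y$ is the incidence vector of an independent set $J$ of $G$. Then (R2) holds with $Y=yy^\top$. Condition (R3) holds with $\mu_e$ concentrated on a maximal independent set that contains $J\cap N(e)$. So both relaxations have value at least $\mathrm{OPT}$.

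By the Schur complement, (R2) is a semidefinite constraint. By Lemma 3.3(c), (R3) is a linear system of size $k^{O(k)}\mathrm{poly}$. The feasible regions are bounded.

They also have explicit relative interior points. Let all $x_e$ equal $\eta=1/(2|E|^2(k+1)^k)$, let $Y$ be diagonal, and let every $\mu_e$ be uniform. Without (R3), take $\eta=1/(2|E|^2)$ instead. The linear inequalities are then strict. Since $\sum_ey_e\le1/2$, the Cauchy–Schwarz inequality gives $Y-yy^\top\succeq\frac12Y\succeq\frac\eta2 I$.

The ellipsoid method [GLS88] therefore finds, in the stated time, a feasible solution whose value is within $\frac12\max_ew_e\le\mathrm{OPT}/2$ of the optimum of the relaxation. ∎

**Theorem 5.2.** *Given a solution of (R1) and (R2), one can sample a feasible set $F$ with $\Pr[e\in F]\ge x_e/\rho$ for every $e\in E$, where $\rho=O(k/\log k)$. Given a solution of (R1)–(R3), the same holds with $\rho=O(k\log\log k/\log^2k)$. The time is polynomial in the sizes of the instance and the given solution.*

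*Proof.* Put $\ell=\log k$, $s=\lceil\log_2(\ell^2)\rceil$ and $p_j=2^{-j}$ for $j=1,\dots,s$. Then $1/(2\ell^2)<p_s\le1/\ell^2$. By (A1) and (R1), every $y_e$ is at most $1$. So the sets

$$C_0=\{e:y_e\le p_s\},\qquad C_j=\{e:p_j<y_e\le2p_j\}\quad(1\le j\le s)$$

partition $E$, and all light edges lie in $C_0$. For each $j$ we find a random feasible set $F_j$ and a number $\rho_j$ such that

$$\Pr[e\in F_j]\ge x_e/\rho_j\qquad(e\in C_j).\tag{9}$$

We then put $\rho=\sum_{j=0}^s\rho_j$ and return $F_j$ with probability $\rho_j/\rho$. This gives $\Pr[e\in F]\ge x_e/\rho$ for all $e$.

*The class $C_0$.* By Lemma 3.3(b), Theorem 3.5 applies with $M=k/\ell^2$ and $\sigma=2k/\ell^2$. This value of $\sigma$ is admissible by (8), since $2k/\ell^2\ge8k^{3/4}$. As $\sigma>M$, the sampled set is feasible, and we take it as $F_0$. Thus (9) holds with $\rho_0=16k/\ell^2$.

*The class $C_j$ for $j\ge1$.* By Lemma 3.3(b) and (8), Theorem 3.5 applies with $M=2p_jk$ and $\sigma=4\sqrt k$. It gives a set $S\subseteq C_j$ such that $G[S]$ has maximum degree at most

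$$d_j=\frac{2p_jk}{\sigma},\qquad\text{where}\quad d_j=\frac{p_j\sqrt k}{2}\ge\frac{\sqrt k}{4\ell^2}\ge k^{1/4}.\tag{10}$$

Define a matrix $K$ on $S$ by $K_{ee}=1$ and

$$K_{ef}=\frac{Y_{ef}-y_ey_f}{\sqrt{y_ey_f}}\qquad(e\ne f).$$

This matrix arises from a principal submatrix of $Y-yy^\top$ by a symmetric diagonal scaling, followed by raising the diagonal entries from $1-y_e$ to $1$. It is therefore positive semidefinite. For adjacent $e,f$ we have $K_{ef}=-\sqrt{y_ey_f}\le-p_j$.

For every outcome of $S$, we can thus apply Lemma 4.1 to $H=G[S]$ with $d=d_j$ and $p=p_j$. Let $F_j$ be the resulting independent set. It is feasible by Theorem 3.5(iii). By (10), $d_j^{p_j/4}\ge\exp(p_j\ell/16)$.

Using part (a) of the lemma, we obtain for $e\in C_j$

$$\Pr[e\in F_j]\ge\frac{x_e}{8\sigma}\cdot\frac{\exp(p_j\ell/16)}{8d_j}.$$

Since $\sigma d_j=2p_jk$, this is (9) with

$$\rho_j=128\,k\,p_j\exp(-p_j\ell/16).\tag{11}$$

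Now suppose that (R3) holds. For $e\in S$, draw $J$ from $\mu_e$ and intersect it with $S$. The result is independent and contains each neighbour $f$ of $e$ in $G[S]$ with probability at least $y_f>p_j$. So part (b) of the lemma applies. Using $\log d_j\ge\ell/4$ and $\log(2/p_j)\le\log(4\ell^2)$, we get

$$\Pr[e\in F_j]\ge\frac{x_e}{8\sigma}\cdot\frac{\exp(p_j\ell/16)\,\ell/4}{64\,d_j\log(4\ell^2)}.$$

This is (9) with

$$\rho_j=4096\,\frac{k\log(4\ell^2)}{\ell}\,p_j\exp(-p_j\ell/16).\tag{12}$$

*Summation.* The intervals $(p_j/2,p_j]$ are disjoint, so

$$\sum_{j=1}^sp_j\exp(-p_j\ell/16)\le2\sum_{j=1}^s\int_{p_j/2}^{p_j}\exp(-z\ell/16)\,dz\le\frac{32}{\ell}.$$

With (11) we obtain $\rho=O(k/\ell)$. With (12) we obtain $\rho=O(k\log\ell/\ell^2)$. ∎

*Proof of Theorem 1.1(a) and (b).* Compute a solution by Lemma 5.1, with (R3) for part (a) and without it for part (b). Round it by Theorem 5.2. Since $w\ge0$, we have $\mathbb E\,w(F)\ge w^\top x/\rho\ge\mathrm{OPT}/(2\rho)$. ∎

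## 6 Trees of bounded degree

If the tree has small degree, the neighbourhoods in the core graph have small mass. Theorem 3.5 alone then gives a sublinear ratio.

**Proposition 6.1.** *Let $T$ have maximum degree at most $\Delta$ and unit congestion at most $k$, where $\Delta,k\ge1$. Given a solution $x$ of (2), one can sample in polynomial time a feasible set $F$ with $\Pr[e\in F]\ge x_e/(48\sqrt{\Delta k})$ for all $e$. For $3\le\Delta\le k$ there is such an instance, even of congestion at most $k$, on which the natural relaxation has value at least $\frac14\sqrt{\Delta k}\cdot\mathrm{OPT}>0$.*

*Proof.* Take $h=\lceil\sqrt{\Delta k}\rceil$ in Section 3. Every neighbour of a heavy edge $e$ has anchor $t(e)$, so it lies in $Z(g)$ for an edge $g$ incident with $t(e)$. Lemma 3.4(a) gives $x(N(e))\le\Delta k/h\le\sqrt{\Delta k}$. Also $2+h+2k/h\le6\sqrt{\Delta k}$. Apply Theorem 3.5 with $C=E$, $M=\sqrt{\Delta k}$ and $\sigma=6\sqrt{\Delta k}$.

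For the second statement let $r=\lfloor\sqrt{k/\Delta}\rfloor\ge\frac12\sqrt{k/\Delta}$. Join a root to the roots of $\Delta$ binary trees with $r$ leaves each. Connect every two leaves by a commodity of weight $0$ and budget $1$. Give every leaf edge a one-edge commodity of weight $1$ and budget $1$.

A leaf edge lies on $\Delta r\le k$ paths. Any other edge has at most $r$ leaves below it and lies on at most $\Delta r^2\le k$ paths. Only leaf edges have positive weight, and any two of them conflict, so $\mathrm{OPT}=1$. The vector that is $1/2$ on the leaf edges and $0$ elsewhere satisfies (2). Its value is $\Delta r/2\ge\frac14\sqrt{\Delta k}$. ∎

## 7 Lower bounds and other host graphs

Problem (1) is defined in the same way for paths in any host graph. We use two known theorems. In both, hardness means NP-hardness under randomized polynomial-time reductions.

- **(H1)** There is $c_1>0$ such that, for every sufficiently large constant $d$, maximum independent set in graphs of maximum degree $d$ is hard to approximate within $c_1d/\log^2d$ [BK22]. This was first proved under the Unique Games Conjecture in [AKS11].
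- **(H2)** There is $c_2>0$ such that, for every sufficiently large constant $d$, unweighted packing of sets of size $d$ is hard to approximate within $c_2d$. Any $c_2<1/12$ is admissible by [LST25, Theorem 1.1], and any $c_2<1/4$ by [HM26, Theorem 1.5].

**Theorem 7.1.** *There is $c>0$ such that the following holds for all sufficiently large $k$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Even with all budgets equal to $1$, no randomized polynomial-time algorithm for $\mathrm{FZ}_k$ has ratio*

- *(a) $ck/\log^2k$ on stars, or*
- *(b) $ck$ on series-parallel host graphs.*

*Proof.* An algorithm with ratio $\rho$ in expectation returns a value of at least $\mathrm{OPT}/(2\rho)$ with probability at least $1/(2\rho)$, because its value never exceeds $\mathrm{OPT}$. The best of $O(\rho)$ runs is thus a $2\rho$-approximation with probability at least $2/3$. It therefore suffices to give reductions from (H1) and (H2) that preserve ratios.

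(a) Such a reduction from independent set in graphs of maximum degree $k$ is [Fer26, Lemma 4.1]. It uses one spoke per vertex and one unit path of weight $1$ per edge. One-edge commodities raise the weight of every spoke to $k$.

(b) Let $S_1,\dots,S_n$ be sets of size $k-1$ in a ground set $U$. Take vertices $a_0,\dots,a_n$. Join $a_{j-1}$ to $a_j$ by an edge $e_j$, and also by one private path of two edges for each $z\in U$. This graph is series-parallel.

For each $z\in U$ introduce a commodity from $a_0$ to $a_n$ with weight $0$ and budget $1$. Between $a_{j-1}$ and $a_j$ it uses $e_j$ if $z\in S_j$, and its private path otherwise. Give each $e_j$ a one-edge commodity of weight $1$ and budget $1$.

The congestion is $k$. The edges $e_j$ have weight $1$, and all other edges have weight $0$. A set of edges $e_j$ is feasible exactly when the corresponding sets $S_j$ are pairwise disjoint. So feasible sets and packings can be converted into each other without changing the value, and (H2) applies with $d=k-1$. ∎

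**Corollary 7.2.** *Let $\rho^*(k)$ be the infimum of the ratios of randomized polynomial-time algorithms for $\mathrm{FZ}_k$ on trees. If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, there are constants $c,C>0$ such that, for all sufficiently large $k$,*

$$\frac{ck}{\log^2k}\le\rho^*(k)\le\frac{Ck\log\log k}{\log^2k}.$$

*In particular $\rho^*(k)=k/(\log k)^{2+o(1)}$. The same bounds hold with unit congestion in place of congestion.*

*Proof.* The upper bound is Theorem 1.1(a), whose running time is polynomial for fixed $k$. The lower bound is Theorem 7.1(a). ∎

**Scope and priority.** The upper bounds are proved in full above, using only standard algorithms for linear and semidefinite programming. The hardness statements rest on (H1) and (H2), which are quoted and not reproved. All results concern hard budgets. Nothing is claimed for the model of [HKP⁺25], in which a commodity that exceeds its budget drops out.
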